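# The least string stable spacing for predecessor-following platoons with speed-dependent actuation delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how short the steady-state gaps in a string stable platoon can be when the actuation delay is a known function $\phi$ of the vehicle's speed. We consider third-order vehicles with a transport-type delay and unconstrained inputs, $\mathcal L_2$ string stability of the velocities, and all causal controllers that observe the motion of the direct predecessor. For identical followers and a leader that manoeuvres freely at speeds in $[0,\bar v]$, the infimal gap at speed $\bar v$, in excess of the standstill gap, is

$$\frac12\int_0^{\bar v}\Big(\max_{[0,w]}\phi+\max_{[w,\bar v]}\phi\Big)\,dw .$$

If the leader's acceleration is bounded, the same value is the limit for long platoons. For a monotone delay it lies exactly halfway between the worst-case design and the prediction of a frozen-speed analysis. An area condition characterizes the continuous spacing curves that are attainable up to an arbitrarily small extra headway, and a nonlinear delayed spacing policy attains them.

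## 1. Introduction

The gain in road capacity offered by platooning depends on how closely vehicles can follow each other without amplifying disturbances. Actuation delay is one of the main limits on this distance.

For constant delays much is known. Ma, Pagilla and Darbha [6] show that a three-gain controller can be made string stable for all delays up to $\phi$ if the time headway exceeds $2\phi/(1+k_a)$, where $k_a\in[0,1)$ is the acceleration feedforward gain. Predictor-based designs are given in [1, 15], and known headway bounds are reviewed in [7]. Nonlinear spacing policies are studied in [8, 10, 13, 16], with delays that are constant or absent.

Our starting point is the work of Wijnbergen, de Haan and Lefeber [12], who build on [11] and place the follower's predicted state in the spacing policy itself. Their delayed constant spacing policy, a relative of the policy in [2], is string stable with steady-state gap $\phi v$. Their delayed constant headway policy is string stable exactly when the headway is at least $2\phi$. They point out that actuation delays and engine constants may depend on the velocity, and leave this case open.

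For a delay $\phi(v)$ and a top speed $\bar v$, two values for the gap suggest themselves. A design for the largest delay gives $\bar v\max\phi$. Freezing the speed and using the headway $\phi(v)$ at each operating point gives $\int_0^{\bar v}\phi$. We show that in general neither is the limit. We are not aware of an earlier controller-independent bound for speed-dependent delays.

We make three contributions. They concern the model of [12] with a known transport-type delay, and controllers that observe the motion of the direct predecessor only.

First, we prove a lower bound on the steady-state length of every string stable platoon that settles. The controllers may be nonlinear, time-varying and heterogeneous, and their steady-state gaps may depend on the driving history.

Secondly, we characterize the attainable continuous spacing curves of identical followers behind a freely manoeuvring leader, up to an arbitrarily small extra headway. The construction is a nonlinear version of the delayed constant spacing policy. Of the predecessor it needs only sampled range measurements.

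Thirdly, we compute the least gap for identical followers. It equals

$$J(\phi):=\frac12\int_0^{\bar v}\Big(\max_{[0,w]}\phi+\max_{[w,\bar v]}\phi\Big)\,dw, \tag{1}$$

with an error of at most $\bar v^2/(3AN)$ if there are $N$ followers and the leader's acceleration is bounded by $A$. For a constant delay, $J(\phi)$ is the gap $\phi\bar v$ reached in [12]. For every nonconstant delay it exceeds the frozen-speed value, and the ratio can be arbitrarily large.

The proofs borrow three classical ideas: storage functions [14], the construction of a convex potential as a supremum over histories [9], and the convex envelope, or equal-area rule, familiar from scalar conservation laws [3].

Section 2 states the problem, and Section 3 proves the lower bounds. Section 4 gives the controller, Section 5 derives the least gap, and Section 6 concludes.

## 2. Motivation and problem formulation

Consider a leader with index $0$ and followers $i=1,\dots,N$ with states $x_i=(q_i,v_i,a_i)$ and dynamics

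$$\dot q_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i(v_i(t))\,\dot a_i(t)=-a_i(t)+u_i(r_i(t)). \tag{2}$$

The command acting at time $t$ was issued at the time $r_i(t)$ defined by

$$\int_{r_i(t)}^{t}\frac{ds}{\phi_i(v_i(s))}=1. \tag{3}$$

This is the usual model of a transport process with a state-dependent rate [4]. At a constant speed $c$ the delay is $\phi_i(c)$. For constant $\phi_i$ and $\tau_i$ we recover the model of [12].

**Assumption 1.** The functions $\phi_i,\tau_i:\mathbb R\to(0,\infty)$ are known, Lipschitz, bounded, and bounded away from zero. Inputs are measurable and locally bounded, and otherwise unconstrained. All states and inputs vanish for $t<0$.

The gap is $\Delta_i=q_{i-1}-q_i$, so the initial standstill distance has been subtracted.

Let $\sigma_i=r_i^{-1}$ be the arrival time of a command, and let $\hat x_i(t)=x_i(\sigma_i(t))$. Then (2) and (3) are equivalent to

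$$\dot\sigma_i=\frac{\phi_i(\hat v_i)}{\phi_i(v_i)},\qquad \dot{\hat x}_i=\dot\sigma_i\Big(\hat v_i,\ \hat a_i,\ \frac{u_i-\hat a_i}{\tau_i(\hat v_i)}\Big), \tag{4}$$

with $\sigma_i(0)=\phi_i(0)$ and $\hat x_i(0)=0$. The right-hand side is locally Lipschitz in $\hat x_i$ and has linear growth. Since $\sigma_i(t)-t\ge\inf\phi_i$, the method of steps gives a unique global solution. Thus (4) is an exact predictor, as in [4]. Moreover:

- **(D1)** The input on $[0,t]$ determines $\sigma_i(t)$ and the trajectory $x_i$ up to time $\sigma_i(t)$.
- **(D2)** If $v_i(t)\to c$, then $\sigma_i(t)-t\to\phi_i(c)$.

**Definition 1.** A *controller* for vehicle $i$ is a causal map from $x_{i-1}(\cdot)$ to $u_i(\cdot)$. That is, predecessor trajectories that agree up to time $t$ give inputs that agree almost everywhere up to time $t$.

By (D1), this includes every well-posed feedback that also uses the follower's own past and predicted states. The three controllers of [12] are included, because the signal $u_{i-1}(t-\phi_{i-1})$ used there is determined by the predecessor's motion. Commands that have not yet acted on the predecessor, and messages from vehicles further ahead, are excluded.

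Fix $I=[0,\bar v]$ with $\bar v>0$, and fix $A\in(0,\infty]$. A *manoeuvre* is a smooth leader velocity $v_0$ with values in $I$ that vanishes for $t\le0$, satisfies $|\dot v_0|\le A$, and is eventually constant. The followers' speeds are not restricted to $I$.

**Definition 2.** The controlled platoon

1. is *string stable* if, for every manoeuvre, every $T>0$ and $i=1,\dots,N$,
$$\int_0^T v_i^2\,dt\le\int_0^T v_{i-1}^2\,dt; \tag{5}$$
2. *settles* if, for every manoeuvre with final speed $c$, every $v_i$ tends to $c$ and every $\Delta_i$ has a finite limit;
3. has the *spacing curve* $D:I\to\mathbb R$ if it settles and these limits always equal $D(c)$.

Inequality (5) is the notion of string stability used in [12]. Settling requires no rate of convergence, and it allows the limiting gaps to depend on the whole manoeuvre.

For a platoon that settles, let $L^+$ be the supremum of the limiting length $\lim(q_0-q_N)$ over manoeuvres with final speed $\bar v$. Let $L^-$ be its infimum over manoeuvres with final speed $0$. If there is a spacing curve, then $L^+-L^-=N(D(\bar v)-D(0))$.

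**Problem 1.** For followers with a common delay function $\phi$:

1. characterize the continuous spacing curves of string stable platoons;
2. find $d(N,A)$, the infimum of $(L^+-L^-)/N$ over all controllers for which the platoon settles and is string stable.

The first part is governed by the following property.

**Definition 3.** A continuous function $D$ satisfies the *area condition* for $\phi$ on an interval if, for all $b$ and $c$ in that interval,

$$\int_b^c\big(D(w)-D(b)\big)\,dw\ \ge\ \tfrac12\,\phi(b)\,(c-b)^2. \tag{6}$$

For differentiable $D$, letting $c\to b$ gives the frozen-speed requirement $D'\ge\phi$. Condition (6) is stronger, because the delay at the initial speed $b$ is charged for the entire change from $b$ to $c$.

Two elementary facts will be used. Adding (6) for $(b,c)$ and $(c,b)$ shows that $D$ is nondecreasing. Also, $D(w)+\theta w$ satisfies the area condition for $\phi+\theta$.

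## 3. Limitations on control design

Throughout, $1/A=0$ if $A=\infty$.

**Theorem 4.** *Under Assumption 1, every platoon that settles and is string stable satisfies*

$$L^+-L^-\ \ge\ J\Big(\sum_{i=1}^N\phi_i\Big)-\frac{\bar v^2}{3A}.$$

To prove this, we attach a potential to the controlled platoon. Along a manoeuvre, put

$$L(t)=q_0(t)-q_N(t),\qquad E(t)=\frac12\int_0^t(v_0^2-v_N^2)\,ds .$$

By (5), $E(t)\ge0$. For every constant $c$,

$$cL(t)-E(t)=\frac12\int_0^t\big[(v_N-c)^2-(v_0-c)^2\big]\,ds. \tag{7}$$

If $c$ is the final speed, this quantity is eventually nondecreasing. It is bounded above because $L(t)$ converges and $E(t)\ge0$. Hence $(L(t),E(t))$ has a finite limit $(L,E)$ with $E\ge0$.

Let $\mathcal R_c$ be the nonempty set of these limits over all manoeuvres with final speed $c$. Define

$$\Gamma(c)=\sup_{(L,E)\in\mathcal R_c}(cL-E),\qquad \varphi=\sum_{i=1}^N\phi_i-\frac{\bar v}{3A}.$$

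**Lemma 5.** *For all $b,c\in I$ and $(L,E)\in\mathcal R_b$,*

$$\Gamma(c)\ \ge\ cL-E+\tfrac12\varphi(b)(c-b)^2. \tag{8}$$

**Proof.** Take a manoeuvre with final speed $b$ and limit $(L,E)$. Let $t_0$ be a time after which $v_0=b$, and let $\delta>0$.

Form a second manoeuvre that agrees with the first up to $t_0$ and then changes speed monotonically to $c$. By smoothing a ramp of slope $\pm A$, or a sufficiently steep ramp if $A=\infty$, we can arrange that

$$\int_{t_0}^\infty(v_0-c)^2\,dt\le\frac{|c-b|^3}{3A}+\delta\le\frac{\bar v}{3A}(c-b)^2+\delta .$$

Along the first manoeuvre define $t_i=\sigma_i(t_{i-1})$ for $i=1,\dots,N$. By causality, (D1) and induction on $i$, vehicle $i$ has the same trajectory in both manoeuvres up to time $t_i$.

As $t_0\to\infty$, (D2) gives $t_N-t_0\to\sum_i\phi_i(b)$, and $v_N\to b$ uniformly on $[t_0,t_N]$. Along the second manoeuvre, therefore,

$$\int_{t_0}^\infty(v_N-c)^2\,dt\ge\sum_i\phi_i(b)\,(c-b)^2-o(1).$$

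Applying (7) to the second manoeuvre yields

$$\Gamma(c)\ge cL(t_0)-E(t_0)+\tfrac12\varphi(b)(c-b)^2-\tfrac12\delta-o(1).$$

Let $t_0\to\infty$ and then $\delta\to0$. ∎

The running maxima in (1) come from the next lemma.

**Lemma 6.** *Let $\varphi$ be continuous on $I$. Suppose $m:I\to\mathbb R$ satisfies $m(b)-m(w)\ge\frac12\varphi(b)(b-w)$ whenever $w<b$. Then*

$$m(\bar v)-m(0)\ge\frac12\int_0^{\bar v}\max_{[w,\bar v]}\varphi\;dw .$$

**Proof.** See the Appendix. ∎

**Proof of Theorem 4.** We may assume that $L^+$ and $L^-$ are finite, since otherwise $L^+-L^-=\infty$. As $E\ge0$, we have $\Gamma(0)\le0$ and $\Gamma(\bar v)\le\bar vL^+$.

Let $w<b<c$ in $I$, and write $b=\lambda w+(1-\lambda)c$. Apply (8) with the targets $w$ and $c$, and combine the results with weights $\lambda$ and $1-\lambda$. The pair $(L,E)$ then appears only through $bL-E$. Taking the supremum over $\mathcal R_b$ gives

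$$\lambda\Gamma(w)+(1-\lambda)\Gamma(c)\ge\Gamma(b)+\tfrac12\varphi(b)(b-w)(c-b). \tag{9}$$

With $w=0$ and $c=\bar v$, this shows that $\Gamma$ is finite on $I$.

Write $\Gamma[w,c]=(\Gamma(c)-\Gamma(w))/(c-w)$. Inequality (9) can be rearranged in either of the forms

$$\Gamma[b,c]-\Gamma[w,c]\ge\tfrac12\varphi(b)(b-w),\qquad \Gamma[w,c]-\Gamma[w,b]\ge\tfrac12\varphi(b)(c-b). \tag{10}$$

Next use (8) with $b=\bar v$ and $L\le L^+$, and with $b=0$ and $L\ge L^-$. Taking suprema gives, for $w<\bar v$ and $c>0$,

$$L^+-\Gamma[w,\bar v]\ge\tfrac12\varphi(\bar v)(\bar v-w),\qquad \Gamma[0,c]-L^-\ge\tfrac12\varphi(0)\,c. \tag{11}$$

Put $m(w)=\Gamma[w,\bar v]$ for $w<\bar v$, and $m(\bar v)=L^+$. By the first inequalities in (10) and (11), Lemma 6 applies, so

$$L^+-\Gamma[0,\bar v]\ge\frac12\int_0^{\bar v}\max_{[w,\bar v]}\varphi\,dw .$$

Put $n(c)=\Gamma[0,c]$ for $c>0$, and $n(0)=L^-$. By the second inequalities, Lemma 6 applies to $-n(\bar v-\cdot)$ and $\varphi(\bar v-\cdot)$, so

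$$\Gamma[0,\bar v]-L^-\ge\frac12\int_0^{\bar v}\max_{[0,w]}\varphi\,dw .$$

Adding the two gives $L^+-L^-\ge J(\varphi)=J(\sum_i\phi_i)-\bar v^2/(3A)$. ∎

When a spacing curve exists, the same potential constrains its shape.

**Theorem 7.** *Let Assumption 1 hold with $\phi_i=\phi$ for all $i$. If a string stable platoon has a continuous spacing curve $D$, then $D$ satisfies the area condition on $I$ for $\phi-\bar v/(3AN)$.*

*In particular, $D$ satisfies (6) if $A=\infty$, or if $D$ is the spacing curve of arbitrarily long string stable platoons for some fixed $A>0$.*

**Proof.** Here $L=ND(b)$ on $\mathcal R_b$. Hence $\Gamma$ is finite, and (8) gives

$$\Gamma(c)\ge\Gamma(b)+ND(b)(c-b)+\tfrac12\varphi(b)(c-b)^2. \tag{12}$$

Using (12) also with $b$ and $c$ exchanged, we obtain for $b<c$

$$ND(b)+\tfrac12\varphi(b)(c-b)\le\Gamma[b,c]\le ND(c)-\tfrac12\varphi(c)(c-b).$$

Since $D$ is continuous, $\Gamma'=ND$. Substitute this into (12) and divide by $N$. ∎

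**Remark 1.** This section uses the vehicle model only through (D1) and (D2), and string stability only through the head-to-tail inequality $E(t)\ge0$. The bounds therefore hold for other drivelines and delay laws with these properties, including saturating actuators.

## 4. Control design and implementation

We now show that the area condition is sufficient, up to an arbitrarily small headway. The design concerns one follower, so we drop the index on $\phi$ and $\tau$.

**Theorem 8.** *Let Assumption 1 hold. Let $D$ satisfy the area condition for $\phi$ on $I$, with $D(0)=0$, and let $\varepsilon>0$. There is a controller, using only the follower's own states and inputs and periodic samples of $\Delta_i$, with the following properties.*

1. *Inequality (5) holds for every predecessor trajectory and every $T>0$.*
2. *If $c\in I$ and $v_{i-1}-c\in\mathcal L_2(0,\infty)$, then $v_i-c\in\mathcal L_2(0,\infty)$, $v_i\to c$ and $\Delta_i\to D(c)+\varepsilon c$.*
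3. *If $\phi(0)=\sup_{\mathbb R}\phi$ and $v_{i-1}\ge0$, then $v_i\ge0$ and $\Delta_i\ge0$ at all times.*

*A platoon of any number of such followers is string stable and has the spacing curve $D(c)+\varepsilon c$.*

### 4.1. A nonlinear delayed spacing policy

Followers may leave $I$ during transients, so we first extend the curve.

**Lemma 9.** *Let $D$ satisfy the area condition for $\phi$ on $I$, and let $\theta>0$. Then $D(w)+\theta w$ has a continuous extension that satisfies the area condition for $\phi$ on $\mathbb R$.*

**Proof.** See the Appendix. ∎

Choose the sampling period $\theta=\varepsilon/5$, and put

$$\psi=\phi+2\theta,\qquad \bar\psi=\sup_{\mathbb R}\psi,\qquad M=\lceil\bar\psi/\theta\rceil,\qquad \eta=\frac{\theta}{2M}.$$

Let $\tilde D$ be the extension from Lemma 9 plus $(4\theta-\eta/2)w$. On $I$ we then have $\tilde D(c)=D(c)+(\varepsilon-\eta/2)c$. The primitive $G(y)=\int_0^y\tilde D$ satisfies

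$$G(c)\ge G(b)+\tilde D(b)(c-b)+\tfrac12(\psi(b)+\theta)(c-b)^2\qquad(b,c\in\mathbb R). \tag{13}$$

For a prediction horizon $\Phi\in[0,\bar\psi]$, let $G_\Phi(y)=G(y)-\frac12\Phi y^2$. Let $g_\Phi$ be the largest convex function below $G_\Phi$.

**Lemma 10.** *The function $g_\Phi$ is finite and continuously differentiable. With $f_\Phi=g_\Phi'$, the following hold.*

1. *If $\Phi\le\psi(y)+\theta$, then $g_\Phi(y)=G_\Phi(y)$ and $f_\Phi(y)=\tilde D(y)-\Phi y$.*
2. *If $\Phi'\le\Phi$, then $g_\Phi(y)+\frac12(\Phi-\Phi')y^2\le g_{\Phi'}(y)$ for all $y$.*

**Proof.** If $\Phi\le\psi(y)+\theta$, then (13) shows that the tangent of $G_\Phi$ at $y$ lies below $G_\Phi$. Such a $y$ exists, so $g_\Phi$ is finite, and $g_\Phi$ touches $G_\Phi$ at every such $y$.

At a touching point, every supporting line of $g_\Phi$ also supports the differentiable function $G_\Phi$. Hence $g_\Phi$ is differentiable there, with the same derivative. Near any other point $g_\Phi$ is affine, since otherwise a short chord would give a larger convex minorant. A differentiable convex function is continuously differentiable. This proves the first assertion and part 1.

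For part 2, the left-hand side is convex and lies below $G_{\Phi'}$. ∎

The spacing policy is

$$\Delta_i^{\rm ref}(t)=\int_t^{t+\Phi}v_i(s)\,ds+f_\Phi\big(v_i(t+\Phi)\big). \tag{14}$$

Its first term is the delayed constant spacing policy of [12]. The obvious choice for the second term would be $\tilde D(y)-\Phi y$. However, this function need not be monotone when the horizon is inherited from a speed with a long delay. The function $f_\Phi$ is its nondecreasing modification by the equal-area rule.

The horizon must also adapt. We let it shrink gradually, and let it grow only as far as $\psi$ of the newly planned speed. By Lemma 10, the modification is inactive at that speed while the horizon grows. This is where the area condition is needed.

### 4.2. Planned trajectory

Let $t_k=k\theta$. We construct speeds $y_k$, horizons $\Phi_k$, times $s_k=t_k+\Phi_k$ and a continuous, piecewise linear path $p$. For $k\le0$ set $y_k=0$ and $\Phi_k=\psi(0)$, and let $p=0$ up to $s_0$.

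At each time $t_k$ with $k\ge1$, perform three steps.

**Step 1.** Set

$$\Phi_k'=\max\{\Phi_{k-1}-\theta/2,\ \psi(y_{k-1}),\dots,\psi(y_{k-M})\},\qquad \ell_k'=\theta+\Phi_k'-\Phi_{k-1}.$$

**Step 2.** Let $y_k$ solve

$$\ell_k'\,y_k+f_{\Phi_k'}(y_k)=q_{i-1}(t_k)-p(s_{k-1}). \tag{15}$$

**Step 3.** Set $\Phi_k=\max\{\Phi_k',\psi(y_k)\}$, and continue $p$ with slope $y_k$ on $(s_{k-1},s_k]$.

By induction,

$$\max_{k-M\le j\le k}\psi(y_j)\le\Phi_k\le\bar\psi,\qquad \Phi_k'\le\Phi_{k-1},\qquad \ell_k:=s_k-s_{k-1}\ge\ell_k'\ge\theta/2. \tag{16}$$

The left-hand side of (15) is thus a continuous increasing bijection of $\mathbb R$, so $y_k$ exists and is unique. The predecessor enters only through $q_{i-1}(t_k)=q_i(t_k)+\Delta_i(t_k)$.

Define

$$z_k=q_{i-1}(t_k)-p(s_k),\qquad \mu_k=\frac1\theta\int_{t_{k-1}}^{t_k}v_{i-1}\,dt,$$

$$U_k=y_kz_k-g_{\Phi_k}(y_k),\qquad S_k(c)=U_k-cz_k+G_{\Phi_k}(c).$$

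**Lemma 11.** *For $k\ge0$ we have $z_k=f_{\Phi_k}(y_k)$, so the path $p$ obeys (14) at time $t_k$ with $\Phi=\Phi_k$. Moreover, $S_0(0)=0$. For all $c\in\mathbb R$ we have $S_k(c)\ge0$ and, if $k\ge1$,*

$$S_k(c)-S_{k-1}(c)\le\tfrac12\theta(\mu_k-c)^2-\tfrac12\ell_k(y_k-c)^2. \tag{17}$$

**Proof.** Part 1 of Lemma 10 gives $f_{\Phi_0}(0)=0=z_0$ and $S_0(0)=0$.

Let $k\ge1$ and suppose $z_{k-1}=f_{\Phi_{k-1}}(y_{k-1})$. By convexity, $U_{k-1}$ is the maximum over $y$ of $yz_{k-1}-g_{\Phi_{k-1}}(y)$. Drop the index $k$ from $y_k,\mu_k,\ell_k,\ell_k',\Phi_k'$, and put

$$z'=z_{k-1}+\theta\mu-\ell'y,\qquad U'=yz'-g_{\Phi'}(y).$$

Equation (15) says that $z'=f_{\Phi'}(y)$. Since $\Phi_{k-1}-\Phi'=\theta-\ell'\ge0$, part 2 of Lemma 10 gives

$$U_{k-1}\ge yz_{k-1}-g_{\Phi_{k-1}}(y)\ge yz_{k-1}-g_{\Phi'}(y)+\tfrac12(\theta-\ell')y^2 .$$

Consequently,

$$U'-U_{k-1}\le\theta\mu y-\tfrac12\theta y^2-\tfrac12\ell'y^2\le\tfrac12\theta\mu^2-\tfrac12\ell'y^2 .$$

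If $\Phi_k=\Phi'$, then $(z_k,U_k,\ell)=(z',U',\ell')$.

Otherwise $\Phi'<\Phi_k=\psi(y)$, and part 1 of Lemma 10 applies at $y$ for both horizons. As $\ell-\ell'=\Phi_k-\Phi'$,

$$z_k=z'-(\Phi_k-\Phi')y=\tilde D(y)-\Phi_ky=f_{\Phi_k}(y).$$

Also, $U'$ and $U_k$ are the values of $y\tilde D(y)-G(y)-\frac12\Phi y^2$ at $\Phi=\Phi'$ and $\Phi=\Phi_k$. Hence $U_k-U'=-\frac12(\ell-\ell')y^2$.

In both cases $z_k=f_{\Phi_k}(y_k)$ and $U_k-U_{k-1}\le\frac12\theta\mu^2-\frac12\ell y^2$. Inequality (17) now follows from

$$z_k-z_{k-1}=\theta\mu-\ell y,\qquad \Phi_k-\Phi_{k-1}=\ell-\theta .$$

Finally, $U_k\ge cz_k-g_{\Phi_k}(c)\ge cz_k-G_{\Phi_k}(c)$, so $S_k(c)\ge0$. ∎

### 4.3. Tracking controller

Let $\kappa$ be the symmetric triangular kernel of unit mass on $[0,\eta]$, and put $\tilde p=\kappa*p$. Then $\tilde p$ is twice continuously differentiable, with a piecewise constant third derivative. At time $t_k$ it is known up to $s_k$. The next lemma shows that this is far enough ahead.

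**Lemma 12.** *Let $k\ge0$. If $\phi(v_i(s))\le\phi(\dot{\tilde p}(s))+\theta/2$ on $[t_{k+1},s_k]$, then*

$$\int_{t_{k+1}}^{s_k}\frac{ds}{\phi(v_i(s))}\ge1 .$$

**Proof.** We have $s_{k-M}\le t_{k-M}+\bar\psi\le t_k$. Remove from $[t_{k+1},s_k]$ the $M$ intervals $[s_j,s_j+\eta]$ with $k-M\le j<k$. The remaining set has measure at least $\Phi_k-\theta-M\eta=\Phi_k-\frac32\theta$.

At each remaining point, $\dot{\tilde p}=y_j$ for some $j$ with $k-M<j\le k$. By (16), $\phi(v_i)\le\psi(y_j)-\frac32\theta\le\Phi_k-\frac32\theta$ there. ∎

Let $e_i=\tilde p-q_i$, and choose $k_p,k_d,k_{dd}>0$ with $k_dk_{dd}>k_p$. As in [12], we linearize the error dynamics using the predicted state:

$$u_i(t)=\hat a_i(t)+\tau(\hat v_i(t))\,\big[\tilde p^{(3)}+k_{dd}\ddot e_i+k_d\dot e_i+k_pe_i\big](\sigma_i(t)). \tag{18}$$

**Proof of Theorem 8.** For $t\in[t_k,t_{k+1})$, the law (18) uses only available data as long as $\sigma_i(t)\le s_k$. While this holds, it gives

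$$e_i^{(3)}+k_{dd}\ddot e_i+k_d\dot e_i+k_pe_i=0$$

up to time $\sigma_i(t)$. The initial data are zero, so $e_i=0$ there.

Suppose $\sigma_i(t)$ reached $s_k$ at some $t<t_{k+1}$. Lemma 12 would then give $\int_t^{\sigma_i(t)}ds/\phi(v_i)>1$, contradicting (3). As $\sigma_i(0)<s_0$, induction on $k$ shows that the controller is causal and that $q_i=\tilde p$ at all times.

*Part 1.* Let $T\in[t_k,t_{k+1})$, so that $T\le s_k$. Jensen's inequality and (17) with $c=0$ give

$$\int_0^Tv_i^2\le\int_0^T\dot p^2\le\sum_{j=1}^k\ell_jy_j^2\le\theta\sum_{j=1}^k\mu_j^2\le\int_0^Tv_{i-1}^2 .$$

*Part 2.* Summing (17) gives

$$\sum_{k\ge1}\ell_k(y_k-c)^2\le2S_0(c)+\int_0^\infty(v_{i-1}-c)^2\,dt<\infty .$$

Hence $v_i-c\in\mathcal L_2$. Since $\ell_k\ge\theta/2$, we also have $y_k\to c$ and $v_i\to c$. The recursion

$$\Phi_k=\max\{\Phi_{k-1}-\theta/2,\ \psi(y_k),\dots,\psi(y_{k-M})\}$$

then gives $\Phi_k\to\psi(c)$. For large $k$, Lemmas 10 and 11 therefore yield $z_k=\tilde D(y_k)-\Phi_ky_k$. The kernel $\kappa$ has mean $\eta/2$, so

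$$\Delta_i(t_k)=z_k+\big(p(s_k)-p(t_k)\big)+\big(p(t_k)-\tilde p(t_k)\big)\ \longrightarrow\ \tilde D(c)+\tfrac12\eta c=D(c)+\varepsilon c .$$

Since $\dot\Delta_i\in\mathcal L_2$, the variation of $\Delta_i$ between consecutive samples tends to zero.

*Part 3.* Now $\bar\psi=\psi(0)$, so $f_\Phi(0)=0$ for every horizon. The right-hand side of (15) equals $z_{k-1}+\theta\mu_k$, and $\mu_k\ge0$. Thus $z_{k-1}\ge0$ implies $y_k\ge0$ and $z_k=f_{\Phi_k}(y_k)\ge0$. It follows that $v_i\ge0$ and, for $t\in[t_k,t_{k+1})$,

$$q_i(t)\le p(s_k)\le q_{i-1}(t_k)\le q_{i-1}(t).$$

The statement about the platoon follows from parts 1 and 2 by induction on $i$. ∎

**Remark 2.** String stability of this design is not tied to a start from rest. If the follower and its plan start in steady state at a speed $c$, then $S_0(c)=0$. The proof of part 1 then gives $\int_0^T(v_i-c)^2\le\int_0^T(v_{i-1}-c)^2$.

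**Remark 3.** The accelerations used by the controller are not bounded uniformly as $\varepsilon\to0$. We also do not claim the input-to-state estimates that define proper policies in [12]. Theorem 8 establishes string stability and settling, which are the properties assumed in the lower bound.

## 5. Analysis of spacing curves

It remains to find the smallest gap that the area condition allows.

### 5.1. The least gap

**Theorem 13.** *Let Assumption 1 hold with $\phi_i=\phi$ for all $i$. For all $N\ge1$ and $A\in(0,\infty]$,*

$$J(\phi)-\frac{\bar v^2}{3AN}\ \le\ d(N,A)\ \le\ J(\phi).$$

*In particular, $d(N,\infty)=J(\phi)$ for every $N$, and $d(N,A)\to J(\phi)$ as $N\to\infty$ for every $A>0$.*

**Proof.** The lower bound is Theorem 4. By Theorem 8, the upper bound follows once we find a curve that satisfies (6) with $D(0)=0$ and $D(\bar v)=J(\phi)$.

Put $P(w)=\max_{[0,w]}\phi$, $Q(w)=\max_{[w,\bar v]}\phi$ and $\phi_{\max}=\max_I\phi$. The functions $P$ and $Q$ are Lipschitz, with $P'\ge0\ge Q'$ almost everywhere. Since $\max\{P,Q\}=\phi_{\max}$,

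$$\phi^*:=\min\{P,Q\}=P+Q-\phi_{\max}\ \ge\ \phi .$$

Define

$$D(c)=\int_0^c\Big(\phi^*(w)+\tfrac12wP'(w)-\tfrac12(\bar v-w)Q'(w)\Big)\,dw. \tag{19}$$

Integration by parts gives $\int_IwP'=\bar v\phi_{\max}-\int_IP$ and $-\int_I(\bar v-w)Q'=\bar v\phi_{\max}-\int_IQ$. Hence $D(\bar v)=\frac12\int_I(P+Q)=J(\phi)$.

To verify (6), fix $c\in I$ and consider the Lipschitz function

$$F(b)=\int_b^c\big(D(w)-D(b)\big)\,dw-\tfrac12\phi^*(b)(c-b)^2 .$$

For almost every $b\in I$,

$$\begin{aligned}F'(b)&=-(c-b)\Big(D'(b)-\phi^*(b)+\tfrac12\big(P'(b)+Q'(b)\big)(c-b)\Big)\\&=-\tfrac12(c-b)\big(cP'(b)-(\bar v-c)Q'(b)\big).\end{aligned}$$

The last factor is nonnegative. So $F$ is nonincreasing for $b<c$ and nondecreasing for $b>c$, which gives $F\ge F(c)=0$. As $\phi^*\ge\phi$, condition (6) holds. ∎

The engine constants $\tau_i(\cdot)$ do not affect these bounds.

### 5.2. Comparison with frozen-speed designs

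The function $\phi^*$ is obtained from $\phi$ by filling in its valleys. The proof above shows that

$$J(\phi)=\frac12\Big(\bar v\,\phi_{\max}+\int_0^{\bar v}\phi^*\Big). \tag{20}$$

**Corollary 14.** *The gap $J(\phi)$ of Theorem 13 has the following properties.*

1. *If $\phi$ is monotone on $I$, or first nondecreasing and then nonincreasing, then $J(\phi)$ is the mean of $\bar v\phi_{\max}$ and $\int_I\phi$.*
2. *Always $\frac12\bar v\phi_{\max}<J(\phi)\le\bar v\phi_{\max}$. Equality holds on the right exactly when $\phi(0)=\phi(\bar v)=\phi_{\max}$.*
3. *If $\phi$ is not constant on $I$, then $J(\phi)>\int_I\phi$.*

**Proof.** In part 1, $\phi^*=\phi$. The inequalities in parts 2 and 3 follow from (20) and $0<\phi\le\phi^*\le\phi_{\max}$. Finally, $\phi^*\equiv\phi_{\max}$ exactly when $P(0)=Q(\bar v)=\phi_{\max}$. ∎

For a monotone delay, exactly half of the saving predicted by the frozen-speed analysis is therefore available. A long delay in one band of speeds, however narrow, costs at least half as much as the same delay at all speeds.

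No fixed safety factor repairs the frozen-speed design. For $\phi(v)=\phi_0/(1+v/v_*)$ on $I$, the integral $\int_I\phi$ grows logarithmically in $\bar v$, whereas $J(\phi)>\frac12\phi_0\bar v$.

In particular, applying the headway threshold of [12] at each speed gives $D'=2\phi$. If $\phi_{\max}$ exceeds three times the mean of $\phi$ on $I$, then $2\int_I\phi<J(\phi)$. No choice of controllers then makes a sufficiently long platoon with this spacing curve string stable, whatever the bound $A>0$.

### 5.3. An example

Let $\bar v=30$ m/s, and let the delay fall linearly from $0.5$ s at rest to $0.1$ s at $\bar v$. These values are illustrative.

| Design | Gap at $\bar v$ |
|---|---|
| Frozen-speed prediction | 9 m |
| Least gap $J(\phi)$ | 12 m |
| Design for the largest delay | 15 m |

With $A=3$ m/s², Theorem 4 gives $L^+-L^-\ge12N-100$ m. This rules out the frozen-speed value for $N\ge34$.

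The optimal curve (19) is $D(c)=0.7c-0.01c^2$. Below $20$ m/s it lies above the worst-case line $0.5c$. Such a trade-off cannot be avoided: condition (6) with $b=0$ and $c=\bar v$ says that the mean of $D$ over $I$ is at least the mean of the line $\phi(0)c$.

**Remark 4.** Any saving also requires overshoot. Let $N=1$ and $A=\infty$, and suppose a spacing curve satisfies $D(\bar v)-D(0)<\bar v\phi_{\max}$. Let $b$ maximize $\phi$ on $I$. For some endpoint $c\ne b$ of $I$, the slope $(D(c)-D(b))/(c-b)$ is smaller than $\phi(b)$.

After a long cruise at $b$ and a fast change to $c$, the gap changes by almost $\phi(b)(c-b)$ before the follower can react. Part of this change must later be undone, so the follower's speed must pass beyond $c$.

## 6. Conclusion and recommendations

We have determined how far delayed spacing policies can shorten a predecessor-following platoon whose transport-type actuation delay is a known function of speed. For identical followers with unconstrained inputs, the infimal gap is $J(\phi)$. This is exact for a freely manoeuvring leader, and it is the long-platoon limit for a leader with bounded acceleration. In the same regimes, the area condition characterizes the continuous spacing curves up to an arbitrarily small headway. If the delay is largest at standstill, the design also excludes collisions and reversing.

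Three questions remain. The lower bound survives input constraints on the followers, but we do not know whether it stays sharp. For delays that peak away from standstill, we have not determined the extra gap required by collision avoidance. Finally, communicating commands before they act changes the information pattern, and the least gap in that setting needs a separate analysis.

## Appendix

**Proof of Lemma 6.** Put $Q(w)=\max_{[w,\bar v]}\varphi$, which is continuous and nonincreasing. Fix an integer $n\ge1$ and let $w_j=j\bar v/n$. Set $b_0=0$, and for $j\ge1$ let $b_j$ be the largest maximizer of $\varphi$ on $[w_j,\bar v]$.

The $b_j$ are nondecreasing and $b_n=\bar v$. The hypothesis therefore gives

$$2\big(m(\bar v)-m(0)\big)\ge\sum_{j=1}^nQ(w_j)(b_j-b_{j-1}).$$

By summation by parts, the right-hand side equals

$$\sum_{j=1}^nQ(w_j)(w_j-w_{j-1})+\sum_{j=1}^{n-1}\big(Q(w_j)-Q(w_{j+1})\big)(b_j-w_j).$$

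The second sum is nonnegative, and the first tends to $\int_IQ$ as $n\to\infty$. ∎

**Proof of Lemma 9.** Let $\pi$ be the projection of $\mathbb R$ onto $I$. Let $\bar\phi=\sup_{\mathbb R}\phi$, and let $\Lambda$ be a Lipschitz constant of $\phi$. Define

$$D_1(w)=D(\pi(w))+\theta\pi(w)+K\big(w-\pi(w)\big),\qquad K=\bar\phi+\bar\phi^2/\theta+\Lambda\bar v .$$

This function is continuous and nondecreasing. We verify (6) for $b<c$; the case $c<b$ follows by reflecting the speed axis.

If $[b,c]$ does not meet $I$, then $D_1$ has slope $K\ge\bar\phi$ on $[b,c]$, and (6) holds.

Otherwise put

$$\alpha=\pi(b)-b,\qquad \beta=\pi(c)-\pi(b),\qquad \gamma=c-\pi(c).$$

All three are nonnegative. Split the integral at $\pi(b)$ and $\pi(c)$. Monotonicity and the area condition on $I$ give

$$2\int_b^c\big(D_1(w)-D_1(b)\big)\,dw\ge K\alpha^2+2K\alpha(\beta+\gamma)+\big(\phi(\pi(b))+\theta\big)\beta^2+K\gamma^2. \tag{21}$$

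Since $\beta\le\bar v$, we have $\phi(\pi(b))\beta^2\ge\phi(b)\beta^2-\Lambda\bar v\alpha\beta$. The choice of $K$ gives

$$2K-\Lambda\bar v\ge2\bar\phi,\qquad \theta\beta^2+(K-\bar\phi)\gamma^2\ge2\bar\phi\beta\gamma .$$

The right-hand side of (21) is therefore at least $\phi(b)(\alpha+\beta+\gamma)^2=\phi(b)(c-b)^2$. ∎

## References

[1] N. Bekiaris-Liberis. Robust string stability and safety of CTH predictor-feedback CACC. *IEEE Trans. Intell. Transp. Syst.* 24, 2023.

[2] B. Besselink and K. H. Johansson. String stability and a delay-based spacing policy for vehicle platoons subject to disturbances. *IEEE Trans. Automat. Control* 62, 2017.

[3] C. M. Dafermos. *Hyperbolic Conservation Laws in Continuum Physics*. Springer, 4th ed., 2016.

[4] M. Diagne, N. Bekiaris-Liberis, A. Otto and M. Krstic. Control of transport PDE/nonlinear ODE cascades with state-dependent propagation speed. *IEEE Trans. Automat. Control* 62, 2017.

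[5] P. D. Lax. Hyperbolic systems of conservation laws II. *Comm. Pure Appl. Math.* 10, 1957.

[6] G. Ma, P. R. Pagilla and S. Darbha. Parasitic actuation delay limits the minimum employable time headway in connected and autonomous vehicles. arXiv:2509.20722, 2025.

[7] K. Massow, E. Crisostomi, I. Radusch and R. Shorten. Cooperative adaptive cruise control with constant distance gaps for retrofitted legacy vehicles. arXiv:2610.05429, 2026.

[8] G. Orosz. Connected cruise control: modelling, delay effects, and nonlinear behaviour. *Vehicle System Dynamics* 54, 2016.

[9] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 1966.

[10] D. Theodosis, A. Samii and N. Bekiaris-Liberis. A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees. arXiv:2607.24228, 2026.

[11] P. Wijnbergen and B. Besselink. Existence of decentralized controllers for vehicle platoons: on the role of spacing policies and available measurements. *Systems & Control Letters* 145, 2020.

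[12] P. Wijnbergen, R. de Haan and E. Lefeber. Analysis and experimental validation of decentralized controllers for delayed spacing policies in vehicle-platooning. arXiv:2508.14587, 2025.

[13] P. Wijnbergen, M. Jeeninga and B. Besselink. Nonlinear spacing policies for vehicle platoons: a geometric approach to decentralized control. *Systems & Control Letters* 153, 2021.

[14] J. C. Willems. Dissipative dynamical systems, part I: general theory. *Arch. Rational Mech. Anal.* 45, 1972.

[15] H. Xing, J. Ploeg and H. Nijmeijer. Smith predictor compensating for vehicle actuator delays in cooperative ACC systems. *IEEE Trans. Veh. Technol.* 68, 2019.

[16] J. Zhou and H. Peng. Range policy of adaptive cruise control vehicles for improved flow stability and string stability. *IEEE Trans. Intell. Transp. Syst.* 6, 2005.
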